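# Sharp Linear Rates for Compressed Gradient Tracking in Decentralized Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compressed gradient tracking method (C-GT) of Liao, Li, Huang and Pu converges linearly on smooth and strongly convex problems. Their theorem gives the complexity $O(\omega^2\kappa^4M^{-4}s^{-6})$. Here $\kappa$ is the condition number, $s$ is the spectral gap, $\omega$ measures the compression error and $M$ measures the uniformity of the step-sizes. For the same algorithm and assumptions, we show that the worst-case complexity is $\Theta(\omega\kappa M^{-1}s^{-3/2})$. With symmetric weights and $\delta$-contractive compressors it is $\Theta(\kappa/(M\delta s))$ for uncoordinated step-sizes. If the agents also share a step-size and a strong convexity constant, it is
$$\Theta\Big(\kappa+\frac{\kappa^{7/8}}{\delta\sqrt s}+\frac{\sqrt\kappa}{\delta s}\Big).$$
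This improves on the product $\kappa/(\delta s)$ known for primal-dual methods with unbiased compression.

## I. Introduction

We consider $n$ agents that exchange messages over a network in order to solve
$$\min_{x\in\mathbb R^p} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where only agent $i$ knows $f_i$. When bandwidth is scarce, the messages are compressed. We ask how much compression, the network and uneven step-sizes slow down gradient tracking. Complexities are stated without the factor $\log(1/\varepsilon)$, and the parameters are defined in Sections II and III.

Gradient tracking [2]–[5] solves (1) at a linear rate, and it tolerates asymmetric weights and uncoordinated step-sizes [2], [6]. Without compression, its dependence on the network has been refined several times. Koloskova, Lin and Stich [7] obtained a factor $1/s$ for symmetric weights whose spectrum stays away from $-1$. Tian, Chai and Xu [8] studied exact worst-case rates. Alghunaim, Cai and Sayed [9] treated diagonalizable weights, with a bound that involves the conditioning of the eigenvectors. Their propagation bound has order $s^{-3/2}$ on the lazy directed ring.

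Compression of differences gives linearly convergent gossip [10]. For unbiased compressors of variance $C$, LEAD [11] and the method of Kovalev et al. [12] have complexity $O((1+C)\kappa/s)$. The bound in [12] is better on graphs of large degree, but not on rings. For contractive compressors, BEER [13] and MoTEF [14] have complexity $O(\kappa/(\delta s^3))$, and [14] asks whether the cubic factor is inherent in tracking. The recent method CED-EF [15] has the factor $1/(\delta s^2)$. The results in [11], [12], [14], [15] assume symmetric weights and a common step-size.

The C-GT method of Liao, Li, Huang and Pu [1] needs neither assumption, and it admits compressors that are neither unbiased nor contractive. Its guarantee, however, is much weaker than those above. In this paper we leave the algorithm unchanged and determine its worst-case complexity.

| Setting | Earlier guarantees | C-GT, this paper |
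|---|---|---|
| I. Assumptions of [1] | $\omega^2\kappa^4/(M^4s^6)$ [1] | $\Theta\big(\omega\kappa/(Ms^{3/2})\big)$ |
| II. Symmetric weights, contractive compressor | for $M=1$: $\kappa/(\delta s^3)$ [13], [14]; factor $1/(\delta s^2)$ [15] | $O\big(\kappa/(M\delta s)\big)$, sharp for $M\le\frac12$ |
| III. Also a common step-size and $\mu_i\ge\mu$ | $\kappa/(\delta s)$ for unbiased compressors, $\delta=\frac1{1+C}$ [11], [12] | $\Theta\big(\kappa+\frac{\kappa^{7/8}}{\delta\sqrt s}+\frac{\sqrt\kappa}{\delta s}\big)$ |

Our contributions are the following.

- We prove the conclusion of [1, Theorem 1] for step-sizes of a much larger order. The consensus step-size depends on the compressor alone. The gradient step-size depends on neither $\mu$ nor $M$.
- In Setting III we go below the product $\kappa/(\delta s)$. For any fixed network and compressor, C-GT has the complexity $O(\kappa)$ of centralized gradient descent once $\kappa$ is large.
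- We prove matching lower bounds for C-GT in all three settings.

To our knowledge, the upper bounds are the best available in these parameters for methods that send a bounded number of compressed vectors per gradient evaluation. Methods with inner compression loops and momentum, as in [16], [17], form a different class and can use fewer rounds. Our lower bounds do not apply to them.

Sections II and III give the assumptions and the algorithm. Section IV contains the main results, Section V the worst-case examples, and Section VI the conclusions. Proofs are collected in the Appendix.

### A. Notation

Local vectors are the rows of $n\times p$ matrices, and $\nabla F(X)$ has rows $\nabla f_i(x_i)$. On these matrices we use the Frobenius norm and inner product. We write
$$\bar Z=\tfrac1n\mathbf 1^\top Z,\quad Z_\parallel=\mathbf 1\bar Z,\quad Z_\perp=Z-Z_\parallel,\quad \Delta Z^k=Z^{k+1}-Z^k,\quad J_n=\tfrac1n\mathbf 1\mathbf 1^\top .$$
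When the index $k$ is omitted, a superscript $+$ means $k+1$.

## II. Problem Formulation

The assumptions in this section are those of [1].

### A. Preliminaries

**Assumption 1.** The weight matrix $W$ is nonnegative, doubly stochastic and supported on the communication graph. Moreover, $\rho_w:=\|W-J_n\|_2\le1-s$ for some $s\in(0,1]$.

**Assumption 2.** Each $f_i$ is $\mu_i$-strongly convex with an $L$-Lipschitz gradient, and $\frac1n\sum_i\mu_i\ge\mu>0$.

We set $\kappa=L/\mu$ and denote the solution of (1) by $x^*$.

### B. Compression Methods

**Assumption 3.** There are $C\ge0$, $\delta\in(0,1]$ and $r>0$ such that each call of the compressor satisfies, conditionally on the past,
$$\mathbb E\|\mathcal C(u)-u\|^2\le C\|u\|^2,\qquad \mathbb E\|\mathcal C(u)/r-u\|^2\le(1-\delta)\|u\|^2 .$$

The compressor enters our bounds through
$$\omega:=\sqrt{1+C}\,/\delta .$$
It is called *contractive* if $r=1$ and $C=1-\delta$, in which case $1/\delta\le\omega\le\sqrt2/\delta$. An unbiased compressor of variance $C$, divided by $1+C$, is contractive with $\delta=1/(1+C)$.

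## III. The Compressed Gradient Tracking Algorithm

Let $D=\operatorname{diag}(\eta_1,\dots,\eta_n)$ contain the step-sizes, with mean $\bar\eta$ and maximum $\hat\eta$. For a consensus step-size $\gamma\in(0,1]$, put
$$A=\gamma(I-W),\qquad \nu=\gamma s .$$
As in [1, Theorem 1], both scaling parameters equal $1/r$.

**Algorithm 1 (C-GT [1], matrix form).** Choose $X^0,H_x^0,H_y^0$ and set $Y^0=\nabla F(X^0)$. At step $k$, for $(Z,H)=(X,H_x)$ and $(Y,H_y)$, compress the rows of $Z^k-H^k$ once and set
$$\hat Z^k=H^k+\mathcal C(Z^k-H^k),\qquad H^{k+1}=H^k+\mathcal C(Z^k-H^k)/r.\tag{2}$$
Then update
$$X^{k+1}=X^k-A\hat X^k-DY^k,\qquad Y^{k+1}=Y^k-A\hat Y^k+\nabla F(X^{k+1})-\nabla F(X^k).\tag{3}$$

Since $\mathbf 1^\top A=0$, we have $\bar Y^k=\frac1n\sum_i\nabla f_i(x_i^k)$ for all $k$.

An *instance* consists of the network, the functions, the compressor, the ratios $\eta_i/\hat\eta$ and the initial values. Given $(\gamma,\hat\eta)$, let
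$$R=\limsup_{k\to\infty}\big(\mathbb E\|X^k-\mathbf 1x^*\|^2\big)^{1/k}.$$
The *complexity* of the instance is $1/(1-R)$ if $R<1$, and is infinite otherwise. The instance *diverges* if $R>1$. The complexity of C-GT on a class of instances is the infimum over $(\gamma,\hat\eta)$ of the supremum over the class.

Fix $L,\mu,s,\delta$, together with $C\ge1-\delta$ and $M\in(0,1]$. We consider three nested classes.

- **Class I:** Assumptions 1–3 hold and $\bar\eta\ge M\hat\eta$.
- **Class II:** in addition, $W$ is symmetric and $\mathcal C$ is contractive.
- **Class III:** in addition, all step-sizes are equal and $\mu_i\ge\mu$ for all $i$.

## IV. Convergence Analysis

As in [1], we follow the optimization, consensus and tracking errors
$$\Omega_o^k=\mathbb E\|\bar X^k-x^*\|^2,\qquad \Omega_c^k=\mathbb E\|X_\perp^k\|^2,\qquad \Omega_g^k=\mathbb E\|Y^k_\perp\|^2 .$$
The compression errors are driven by the increments $\Delta X^k$ and $\Delta Y^k$. The analysis in [1] bounds the increments by the errors above, which loses powers of $s$. We estimate the increments directly, using the form $\mathcal E(V)=\langle V,AV\rangle$. Assumptions 1–3 are in force throughout this section.

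**Lemma 1.** For every $V$, $\ \|AV\|^2\le2\gamma\mathcal E(V)$ and $\mathcal E(V)\ge\nu\|V_\perp\|^2$.

*Proof.* For the first claim, expand $\|V-(I-W)V\|^2\le\|V\|^2$. The second follows from $\mathcal E(V)=\mathcal E(V_\perp)$ and $\|WV_\perp\|\le(1-s)\|V_\perp\|$. ∎

Both updates in (3) have the form
$$Z^{k+1}=Z^k-A(Z^k-E^k)+G^k,\qquad E^k=Z^k-\hat Z^k,\tag{4}$$
with $\hat Z^k$ given by (2) and a square-integrable input $G^k$. The next estimate is standard, and a version of it appears in [1].

**Lemma 2.** The quantity $\mathcal R^k=\frac{4(1+C)}\delta\mathbb E\|Z^k-H^k\|^2$ satisfies
$$\mathcal R^{k+1}\le(1-\delta/4)\mathcal R^k-\mathbb E\|E^k\|^2+8\omega^2\mathbb E\|\Delta Z^k\|^2 .$$

*Proof.* Let $U=Z-H$, so that $U^+=U-\mathcal C(U)/r+\Delta Z$. Young's inequality gives
$$\mathbb E\|U^+\|^2\le(1-\delta/2)\mathbb E\|U\|^2+(2/\delta)\mathbb E\|\Delta Z\|^2 .$$
Now use $\mathbb E\|E\|^2\le C\,\mathbb E\|U\|^2\le\delta\mathcal R/4$. ∎

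Put $\sigma=1$ if $W$ is symmetric, and $\sigma=s^{-1/2}$ otherwise. The first key lemma imposes a condition on $\gamma$ that does not involve the network.

**Lemma 3.** If $\gamma\le1/(24\omega)$, there are numbers $\mathcal V^k\ge0$, with $\mathcal V^0$ determined by $Z^0$ and $H^0$, such that
$$\mathcal V^{k+1}\le\Big(1-\frac\nu8\Big)\mathcal V^k-\mathbb E\|\Delta Z^k\|^2-\sigma^2\nu^2\,\mathbb E\|Z_\perp^k\|^2+72\sigma^2\,\mathbb E\|G^k\|^2 .$$

*Proof.* See Appendix A.

For a common step-size $\eta$, define
$$x=X-\mathbf 1x^*,\quad y=\eta Y,\quad e=X-\hat X,\quad b=\eta(Y-\hat Y),\quad g=\eta\big[\nabla F(\mathbf 1x^*+x)-\nabla F(\mathbf 1x^*)\big].$$
Then (3) becomes
$$\Delta x^k=-A(x^k-e^k)-y^k,\qquad \Delta y^k=-A(y^k-b^k)+\Delta g^k,\qquad \bar y^0=\bar g^0.\tag{5}$$
The second key lemma treats $e$ and $b$ as arbitrary disturbances.

**Lemma 4.** Let $W$ be symmetric and $\mu_i\ge\mu$ for all $i$. Let $0<c\le1/48$, $\gamma\le c$, $\eta=\nu/\sqrt{L\mu}$ and $\ell:=\eta L\le c$. Put $\rho=1-c\eta\mu$ and $|u|^2=\sum_{k\ge0}\rho^{-2k}\|u^k\|^2$. For all finitely supported sequences $e$ and $b$, the solution of (5) satisfies
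$$|\Delta g|^2\lesssim\ell^2\gamma^2|e|^2+\ell\gamma|b|^2,\tag{6}$$
$$|\Delta x|^2\lesssim(\gamma^2+\kappa^{1/4}\ell\gamma)|e|^2+\kappa^{1/2}|b|^2,\tag{7}$$
$$|x|^2\le K_0(1+|e|^2+|b|^2).\tag{8}$$
Here $\lesssim$ hides an absolute factor, which does not depend on $c$, and an additive constant. That constant and $K_0$ depend only on the parameters and the initial values.

*Proof.* See Appendix C.

The proof uses multipliers of Zames–Falb type [18] with exponential weights, as in [19]. The exponents in (7) come from a multiplier that acts as a derivative of order one half on each factor. Small-gain arguments were used for gradient tracking in [4].

### A. Main Results

**Theorem 1.** Suppose Assumptions 1–3 hold, $\bar\eta>0$, and
$$\gamma\le\frac{\delta}{24\sqrt{1+C}},\qquad \hat\eta\le\frac{\gamma s^{3/2}}{320L}.$$
If $W$ is symmetric, the second condition may be replaced by $\hat\eta\le\gamma s/(320L)$. Then $\Omega_o^k$ and $\Omega_c^k$ are $O\big((1-\frac12\bar\eta\mu)^k\big)$.

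In particular, if $\bar\eta\ge M\hat\eta$, the largest admissible parameters give the complexity $O(\omega\kappa/(Ms^{3/2}))$ in general, and $O(\omega\kappa/(Ms))$ for symmetric $W$.

*Proof.* See Appendix B.

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Suppose Assumptions 1–3 hold, $W$ is symmetric, $\mu_i\ge\mu$ for all $i$, and
$$\gamma\le c\min\Big\{\frac1{s\sqrt\kappa},\ \frac1{\omega\kappa^{3/8}\sqrt s},\ \frac1\omega\Big\},\qquad \eta_i=\eta=\frac{\gamma s}{\sqrt{L\mu}}.$$
Then $\Omega_o^k$ and $\Omega_c^k$ are $O((1-c\eta\mu)^k)$. The largest admissible $\gamma$ gives the complexity
$$O\Big(\kappa+\frac{\omega\kappa^{7/8}}{\sqrt s}+\frac{\omega\sqrt\kappa}{s}\Big).$$

*Proof.* See Appendix D.

No other choice of $(\gamma,\hat\eta)$ improves these orders.

**Theorem 3.** Up to absolute constant factors, the complexity of C-GT equals

1. $\omega\kappa/(Ms^{3/2})$ on Class I, if $\kappa\ge2$ and $s\le10^{-3}$;
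2. $\kappa/(M\delta s)$ on Class II, if $\kappa\ge2$, $s\le10^{-3}$ and $M\le1/2$;
3. $\kappa+\kappa^{7/8}/(\delta\sqrt s)+\sqrt\kappa/(\delta s)$ on Class III, if $\delta\le1/2$.

*Proof.* See Appendix F.

**Remark 1.** In the worst case, [1, Theorem 1] requires $\gamma$ of order $M^2s^4/(\omega^2\kappa^2)$ and $\hat\eta$ of order $\gamma Ms^2/(\kappa L)$. Theorem 1 gives a contraction factor of the same form with $\gamma$ of order $1/\omega$ and $\hat\eta$ of order $\gamma s^{3/2}/L$.

**Remark 2.** The decay of $\mathbb Ef(\bar X^k)-f(x^*)$ in Theorem 1 uses only the smoothness of each $f_i$ and the inequality $\|\nabla f\|^2\ge2\mu(f-f(x^*))$. It therefore holds in the Polyak–Łojasiewicz setting of [13]–[15]. With exact gradients, the factor $s^{-3}$ is thus not inherent in compressed tracking.

**Remark 3.** The bound in Theorem 2 is always $O(\omega\kappa/s)$. It is $O(\kappa)$ when $\kappa\ge\omega^8s^{-4}$. It is $O(\omega\sqrt\kappa/s)$ when $s\le\kappa^{-3/4}$, although C-GT has no acceleration step.

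## V. Worst-Case Examples

The lower bounds come from quadratic problems. The four propositions below are proved in Appendix E. The first uses a standard sparsifier on one fixed instance.

**Proposition 1.** Let $n\ge20$, $p\ge2$ and $W=\frac12I+\frac38P_n+\frac18P_n^\top$, where $P_n$ is the cyclic shift. Let every $f_i$ equal $\frac12(L\xi_1^2+\mu\sum_{j\ge2}\xi_j^2)$. Let $\mathcal C$ keep $q$ uniformly random coordinates, so that $r=1$ and $\delta=q/p$. Start from $H_x^0=H_y^0=0$, $x_1^0=(1,\dots,1)$ and $x_i^0=0$ for $i>1$.

Then $4/n^2\le1-\rho_w\le10/n^2$, and C-GT with a common step-size $\eta$ diverges whenever
$$\eta L>10^4\min\{\gamma,\delta\}\,n^{-3}.$$

The second coordinate of $\bar X^k$ equals $(1-\eta\mu)^k/n$. Together with Theorem 1, this shows that the best tuning on this instance has complexity $\Theta(\kappa n^3p/q)$.

The next two propositions limit the consensus step-size and account for uncoordinated step-sizes.

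**Proposition 2.** Let $\hat\eta>0$ be arbitrary.

(a) If $\gamma>2\delta$, some instance in Class III diverges.

(b) If $\kappa\ge2$, $s\le\frac12$, $C\ge2$ and $\gamma\sqrt{C-1}>125\delta$, some instance in Class I diverges.

**Proposition 3.**

(a) If $\kappa\ge2$, $M\le\frac12$ and $\hat\eta L>8\gamma s$, some instance in Class II diverges.

(b) If $\hat\eta\mu\le\gamma/4$, some instance in Class II has complexity at least $1/(8M\hat\eta\mu)$.

The last example explains the exponent $7/8$. A slowly rotating error in the tracker excites a resonance of the decision variable. The compressor converts that motion into an error of alternating sign, which in turn feeds the tracker error.

**Proposition 4.** Let $\delta\le\frac12$, $\gamma\le2\delta$, $\ell=\eta L\le2$, $m=\eta\mu$ and $Q=\min\{\nu/m,\ \ell/(3\nu)\}^{1/2}$. If $Q\ge1$ and $Q\ell\gamma\ge3\cdot10^4\delta^2$, some instance in Class III diverges.

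## VI. Conclusions

We have determined the worst-case complexity of C-GT under the assumptions of [1] and in two symmetric subclasses. In the subclasses, sharpness is proved for contractive compressors only. The compressor behind the term $\kappa^{7/8}$ is adversarial, and particular compressors may allow a better rate. Stochastic gradients and separate consensus step-sizes for the two variables are left for future work.

## Appendix

### A. Proof of Lemma 3

Write $Z_\perp=P+V$, where
$$P^+=(I-A)P+G_\perp,\quad P^0=Z_\perp^0,\qquad V^+=V-T,\quad T=A(V-E),\quad V^0=0 .$$
Both $P$ and $V$ have zero mean, and $\Delta Z=G-AP-T$.

*1) The part driven by compression.* Let $\mathcal E_0=\mathcal E(V-E)$. Lemma 1 gives $\|T\|^2\le2\gamma\mathcal E_0\le\mathcal E_0/2$ and
$$-2\langle E,T\rangle\le\|T\|^2/(4\gamma)+4\gamma\|E\|^2\le\mathcal E_0/2+4\gamma\|E\|^2 .$$
Hence
$$\|V^+\|^2=\|V\|^2-2\mathcal E_0-2\langle E,T\rangle+\|T\|^2\le\|V\|^2-\mathcal E_0+4\gamma\|E\|^2 .$$
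Lemma 1 also gives $\nu\|V\|^2\le2\mathcal E_0+2\gamma\|E\|^2$, so that
$$4\gamma\mathcal E_0\ge\|T\|^2+\gamma\nu\|V\|^2-2\gamma^2\|E\|^2 .$$
For $S=16\gamma\|V\|^2$ we obtain
$$S^+\le(1-\nu/8)S-4\|T\|^2-2\gamma\nu\|V\|^2+72\gamma^2\|E\|^2.\tag{9}$$

*2) The part driven by the input.* We find $\Pi,\Gamma\ge0$ such that
$$\Pi^+\le\Pi-\Gamma+3\sigma^2\|G\|^2,\qquad \Gamma\ge\max\{\tfrac12\|AP\|^2,\ \nu\Pi,\ \sigma^2\nu^2\|P\|^2\}.\tag{10}$$

If $W$ is not symmetric, take $\Pi=\gamma\|P\|^2$ and $\Gamma=\gamma\mathcal E(P)$. Lemma 1 gives the lower bounds on $\Gamma$, and also $\|(I-A)P\|^2\le\|P\|^2-\frac32\mathcal E(P)$. Therefore
$$\|P^+\|^2\le(1+\tfrac\nu2)\|(I-A)P\|^2+(1+\tfrac2\nu)\|G\|^2\le\|P\|^2-\mathcal E(P)+\tfrac3\nu\|G\|^2 .$$

If $W$ is symmetric, take $\Pi=\mathcal E(P)$ and $\Gamma=\|AP\|^2$. On zero-mean matrices we have $\nu I\preceq A\preceq I$. This gives the lower bounds on $\Gamma$, and
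$$\Pi^+\le\Pi+2\langle AP,G_\perp-AP\rangle+\|G_\perp-AP\|^2=\Pi-\Gamma+\|G_\perp\|^2 .$$

*3) Combination.* Since $\sigma^2\nu^2\le\gamma\nu$, (10) implies
$$2\|\Delta Z\|^2+\sigma^2\nu^2\|Z_\perp\|^2\le4\|T\|^2+2\gamma\nu\|V\|^2+18\Gamma+8\|G\|^2.\tag{11}$$
Let $\mathcal V=\mathbb E[S+21\Pi]+72\gamma^2\mathcal R$. Add (9), $21$ times (10), and $72\gamma^2$ times Lemma 2. The terms in $\|E\|^2$ cancel. The claim then follows from (11) and the inequalities
$$576\gamma^2\omega^2\le1,\qquad 3\Gamma\ge\tfrac\nu8\cdot21\Pi,\qquad \delta/4\ge\nu/8 .\qquad∎$$

### B. Proof of Theorem 1

Put $\eta_0=\nu/(320\sigma L)$. Then $\hat\eta\le\eta_0$ and $\sum_i\eta_i^2\le n\bar\eta\eta_0$.

*1) Consensus and tracking errors.* Apply Lemma 3 to $X$ and to $Y$. Their inputs satisfy
$$\|DY\|^2\le2\eta_0^2\|Y_\perp\|^2+2n\bar\eta\eta_0\|\bar Y\|^2,\qquad \|\nabla F(X^+)-\nabla F(X)\|^2\le L^2\|\Delta X\|^2 .$$
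Define
$$\mathcal U=\frac{\mathcal V_x+\mathcal V_y/(72\sigma^2L^2)}{1152\,n\sigma^2\eta_0}.$$
In this combination the terms in $\|\Delta X\|^2$ cancel. By the choice of $\eta_0$,
$$\frac{\nu^2}{72L^2}\ge(144+1152)\sigma^2\eta_0^2,\qquad \frac{\nu^2}{1152\eta_0}\ge2L^2\eta_0 .$$
Hence
$$\mathcal U^+\le\Big(1-\frac\nu8\Big)\mathcal U-\frac{2\eta_0L^2}n\Omega_c-\frac{\eta_0}n\Omega_g+\frac{\bar\eta}8\mathbb E\|\bar Y\|^2.\tag{12}$$

*2) Optimality error.* We have $\bar X^+=\bar X-\bar\eta d$, where $d=\bar Y+\mathbf 1^\top DY_\perp/(n\bar\eta)$. The Cauchy–Schwarz inequality and smoothness give
$$\|d-\bar Y\|^2\le\frac{\eta_0}{n\bar\eta}\|Y_\perp\|^2,\qquad \|\bar Y-\nabla f(\bar X)\|^2\le\frac{L^2}n\|X_\perp\|^2.\tag{13}$$
Since $\bar\eta L\le1$,
$$\begin{aligned}f(\bar X^+)&\le f(\bar X)-\frac{\bar\eta}2\|\nabla f(\bar X)\|^2+\frac{\bar\eta}2\|d-\nabla f(\bar X)\|^2\\&\le f(\bar X)-\frac{\bar\eta}2\|\nabla f(\bar X)\|^2+\frac{\eta_0}n\|Y_\perp\|^2+\frac{\eta_0L^2}n\|X_\perp\|^2.\end{aligned}\tag{14}$$

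*3) Combination.* Let $\Phi=\mathbb Ef(\bar X)-f(x^*)+\mathcal U$. By (13), $\|\bar Y\|^2\le2\|\nabla f(\bar X)\|^2+2L^2\|X_\perp\|^2/n$. Adding (12) and (14) gives
$$\Phi^+\le\Phi-\frac{\bar\eta}4\mathbb E\|\nabla f(\bar X)\|^2-\frac\nu8\mathcal U-\frac{\eta_0L^2}{2n}\Omega_c\le\Big(1-\frac{\bar\eta\mu}2\Big)\Phi-\frac{\eta_0L^2}{2n}\Omega_c .$$
The last step uses $\|\nabla f\|^2\ge2\mu(f-f(x^*))$ and $\bar\eta\mu\le\nu/4$. Thus $\Phi^k\le(1-\bar\eta\mu/2)^k\Phi^0$. Finally, $\Omega_o^k\le2\Phi^k/\mu$ and $\Omega_c^k\le2n\Phi^k/(\eta_0L^2)$. ∎

### C. Proof of Lemma 4

Put $m=\eta\mu$, $\theta=cm$ and $Q=\kappa^{1/4}$. Then
$$m\le\nu\le\ell,\qquad m\ell=\nu^2,\qquad Q^2=\ell/\nu .$$
We have $g^k=\nabla\Psi(x^k)$, where $\Psi$ is $m$-strongly convex and $\ell$-smooth, with $\min\Psi=\Psi(0)=0$. Extend all sequences by zero to $k<0$. Steps 1–4 assume $|x|<\infty$, which implies $|g|,|y|<\infty$. Step 5 verifies this assumption.

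*1) Transforms.* We use the same letter for a sequence $u^k$ and its transform $\sum_ku^kz^{-k}$ on the circle $|z|=\rho$. Let $\oint$ denote the mean over this circle, so that $|u|^2=\oint\|u\|^2$. For $\lambda=z-1$,
$$\theta\le|\lambda|\le2,\qquad 0\le-\operatorname{Re}\lambda\le\tfrac12|\lambda|^2+\theta.\tag{15}$$
Every eigenvalue $t$ of $A$ lies in $\{0\}\cup[\nu,2\gamma]$. Hence
$$|\lambda+t|^2\ge|\lambda|^2+t^2-t|\lambda|^2-2t\theta\ge\tfrac12(|\lambda|^2+t^2).\tag{16}$$
Eliminating $y$ from (5) gives $x=v+w$, where
$$(\lambda+A)^2v=-\lambda g-Ab,\qquad w=(\lambda+A)^{-1}(Ae+zx^0)-z(\lambda+A)^{-2}(y^0-g^0).\tag{17}$$
By (16),
$$\oint|\lambda|^j\|w\|^2\lesssim\gamma^j|e|^2,\qquad j=0,1,2.\tag{18}$$

*2) A pointwise inequality.* Let $\beta=\|Av\|\|b\|$. In an eigenbasis of $A$, (16) and (17) give
$$(|\lambda|^2+t^2)\|v_t\|\le2|\lambda|\|g_t\|+2t\|b_t\|$$
for each component. Multiply by $\|v_t\|$ and sum, either over all components or over those with $t>0$. For $u=v$ and for $u=v_\perp$ this yields
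$$|\lambda|^2\|u\|^2+\|Av\|^2\le2|\lambda|\|u\|\|g\|+2\beta.\tag{19}$$
Young's inequality and $\nu\|v_\perp\|\le\|Av\|$ then give
$$|\lambda|^2\|v\|^2+\|Av\|^2\le4\|g\|^2+4\beta,\qquad \|Av\|^2\le4|\lambda|^2\|g\|^2/\nu^2+4\beta.\tag{20}$$
Divide the first equation in (17) by $\lambda$, pair it with $v$, and take real parts. By (15) and (20),
$$\begin{aligned}\operatorname{Re}\langle v,g\rangle+2\langle v,Av\rangle&\le\Big(\frac12+\frac\theta{|\lambda|^2}\Big)\big(|\lambda|^2\|v\|^2+\|Av\|^2\big)+\frac\beta{|\lambda|}\\&\le cm\|v\|^2+\frac{6c}\ell\|g\|^2+\frac{9\beta}{|\lambda|}.\end{aligned}$$
The last step uses $\ell\le c$ and $\theta/\nu^2=c/\ell$. Define
$$\mathcal S=\operatorname{Re}\langle x,g\rangle-\frac m2\|x\|^2-\frac{\|g\|^2}{2\ell},\qquad \mathcal D=\langle v,Av\rangle+m\|v\|^2+\frac{\|g\|^2}\ell .$$
We have $\operatorname{Re}\langle w,g\rangle\le\|g\|^2/(4\ell)+\ell\|w\|^2$ and $\|x\|^2\ge\frac12\|v\|^2-\|w\|^2$. Since $c\le1/48$, it follows that
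$$\mathcal S+\tfrac18\mathcal D\le9\beta/|\lambda|+2\ell\|w\|^2.\tag{21}$$

*3) Three multipliers.* Strong convexity and cocoercivity give, for all $k,l\in\mathbb Z$,
$$\langle x^k-x^l,g^k-g^l\rangle\ge\frac m2\|x^k-x^l\|^2+\frac1{2\ell}\|g^k-g^l\|^2 .$$
By Parseval's identity, $\oint\mathcal S\ge0$ and $\oint|z^l-1|^2\mathcal S\ge0$ for every $l\ge1$. Thus $\oint\pi_j\mathcal S\ge0$ for
$$\pi_0=1,\qquad \pi_1=\sum_{l\ge1}\frac{|z^l-1|^2}{l^2},\qquad \pi_2=|\lambda|^2 .$$
From $|z^l-1|\le\min\{l|\lambda|,2\}$ we get $\pi_1\le4|\lambda|$. For $l\le1+1/|\lambda|$,
$$|1+z+\dots+z^{l-1}|\ge l-\tfrac12l(l-1)|\lambda|\ge l/2,$$
and so $\pi_1\ge|\lambda|/4$. Multiply (21) by $\pi_j$, integrate, and use (18):
$$\mathcal D_j:=\oint|\lambda|^j\mathcal D\lesssim\oint|\lambda|^{j-1}\|Av\|\|b\|+\ell\gamma^j|e|^2,\qquad j=0,1,2.\tag{22}$$

*4) The gains.* Since $\|Av\|^2\le2\gamma\mathcal D$, (22) and Young's inequality give
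$$\mathcal D_0\lesssim\gamma\theta^{-2}|b|^2+\ell|e|^2,\qquad \mathcal D_2\lesssim\gamma|b|^2+\ell\gamma^2|e|^2 .$$
The first bound and (18) prove (8). The second proves (6), because $|\Delta g|^2\le\ell\mathcal D_2$.

To prove (7), note that
$$2\|v_\perp\|\|g\|\le Q\big(\nu\|v_\perp\|^2+\|g\|^2/\ell\big)\le Q\mathcal D.\tag{23}$$
Hence (19) gives $|\lambda v_\perp|^2+|Av|^2\le Q\mathcal D_1+2|Av||b|$. By (22), $\mathcal D_1\lesssim|Av||b|+\ell\gamma|e|^2$. Young's inequality now yields
$$|\lambda v_\perp|^2+|Av|^2+Q\mathcal D_1\lesssim Q^2|b|^2+Q\ell\gamma|e|^2.\tag{24}$$

It remains to bound $\lambda v_\parallel$. The convex conjugate $\Psi^*$ is nonnegative, and
$$\langle g^{k+1},x^k\rangle\le\Psi^*(g^{k+1})+\Psi(x^k),\qquad \langle g^k,x^k\rangle=\Psi^*(g^k)+\Psi(x^k).$$
Summing with the weights $\rho^{-2k}$ shows that $\oint\operatorname{Re}\langle\lambda g,x\rangle\le0$. By (17), $g_\parallel=-\lambda v_\parallel$. By (15), $2(\operatorname{Re}\lambda)^2\le|\lambda|(|\lambda|^2+2\theta)$. Therefore
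$$\operatorname{Re}\langle\lambda g,v_\parallel\rangle=\big(|\lambda|^2-2(\operatorname{Re}\lambda)^2\big)\|v_\parallel\|^2\ge|\lambda|^2\|v_\parallel\|^2-|\lambda|\mathcal D .$$
Using (18), (23) and $\|g\|\|w\|\le\mathcal D+\ell\|w\|^2$, we conclude that
$$|\lambda v_\parallel|^2\le\mathcal D_1+\oint|\lambda|\|g\|\big(\|v_\perp\|+\|w\|\big)\lesssim Q\mathcal D_1+\ell\gamma|e|^2 .$$
Since $|\Delta x|\le|\lambda v_\parallel|+|\lambda v_\perp|+|\lambda w|$, (7) follows from (18) and (24).

*5) Finiteness.* Fix $K$ and modify the system by setting $g^k=mx^k$ for $k>K$. From some time on, the modified system is linear and unforced. Its mean contracts by the factor $1-m$. On an eigenspace with $t\ge\nu$, its multipliers are $1+\lambda$, where $\lambda^2+(2t+m)\lambda+t^2=0$. These roots are real and lie in $[-(2t+m),-t/3]\subset(-1,-\theta)$. The modified trajectory therefore has finite norm.

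The proof of (8) used the relation between $x$ and $g$ only through $\oint\mathcal S\ge0$, which remains true after the modification. So (8) bounds $\sum_{k\le K}\rho^{-2k}\|x^k\|^2$ for the original trajectory, uniformly in $K$. Hence $|x|<\infty$. ∎

### D. Proof of Theorem 2

Take $c\le1/48$, $\ell=\eta L$ and $Q=\kappa^{1/4}$. The conditions on $\gamma$ say that
$$\ell\le c,\qquad \omega^2Q\ell\gamma\le c^2,\qquad \omega\gamma\le c.\tag{25}$$
Fix $K$ and write $|u|_K^2=\sum_{k=0}^K\rho^{-2k}\mathbb E\|u^k\|^2$. These sums are finite by Assumptions 2 and 3.

For each realization of the run, apply Lemma 4 to its errors $e$ and $b$, set to zero after time $K$. This truncation does not change the iterates up to time $K+1$. Taking expectations shows that (6)–(8) hold for $|\cdot|_K$, with constants independent of $K$.

We have $1-\delta/4\le1-\nu/8\le\rho^2$. So Lemmas 2 and 3 can be summed with the weights $\rho^{-2k}$, which gives
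$$|e|_K^2\lesssim\omega^2|\Delta x|_K^2,\qquad |b|_K^2\lesssim\omega^2|\Delta y|_K^2\lesssim\omega^2|\Delta g|_K^2 .$$
By (6) and (25),
$$|b|_K^2\lesssim\omega^2\ell^2\gamma^2|e|_K^2+c^2|b|_K^2 .$$
For a small absolute constant $c$, the last term is absorbed into the left side. Then (7) and (25) give
$$|e|_K^2\lesssim\big(\omega^2\gamma^2+\omega^2Q\ell\gamma+\omega^4Q^2\ell^2\gamma^2\big)|e|_K^2\le3c^2|e|_K^2 .$$
This term is absorbed as well, and only the additive constant remains. Hence $|e|_K$ and $|b|_K$ are bounded uniformly in $K$. By (8), so is $|x|_K$. Thus $n\Omega_o^k+\Omega_c^k=\mathbb E\|x^k\|^2=O(\rho^{2k})$. The complexity is $O(1/(\eta\mu))=O(\sqrt\kappa/(\gamma s))$. ∎

### E. Proofs of Propositions 1–4

*1) Proof of Proposition 1.* The matrix $I-W$ is normal. Its eigenvalues are $\sin^2\vartheta-\frac{\mathrm i}2\sin\vartheta\cos\vartheta$ with $\vartheta=\pi j/n$. The corresponding eigenvalue of $W$ has modulus between $\cos^2\vartheta$ and $|\cos\vartheta|$, which gives the bounds on $\rho_w$.

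Let $a$ be the eigenvalue of $A$ for $j=1$, and put $t=2\tan(\pi/n)\le6.4/n<1/3$. Then $\arg(-a)=\pi/2+\arctan t$ and $|a|\le2\gamma t$. With $\ell=\eta L$, the hypothesis implies
$$\ell>16t^3\min\{\gamma,2\delta\}.\tag{26}$$

Since $\mathbb E\,\mathcal C(u)=\delta u$, the expected iterates obey a linear recursion. Project their first coordinate on the Fourier mode of $a$. With $\lambda=z-1$, the transform of the projected decision variable is a nonzero multiple of
$$\frac{z(\lambda+a\phi)}{(\lambda+a\phi)^2+\ell\lambda},\qquad \phi=\frac{\delta(1+\lambda)}{\delta+\lambda}.$$
A zero of the denominator with $\operatorname{Re}\lambda>0$ is not a zero of the numerator. It is therefore a pole with $|z|>1$, and Jensen's inequality gives divergence. So it suffices to solve
$$F(\lambda):=\frac{\lambda+\mathrm i\sqrt{\ell\lambda}}{\phi(\lambda)}=-a,\qquad \operatorname{Re}\lambda>0 .$$

Let $\lambda=\tau e^{\mathrm i\varphi}$ with $0<\tau\le|a|$ and $0\le\varphi\le\pi/2$. The numerator of $F$ lies in the open upper half-plane and has modulus at least $\tau$. Also $|\phi|\le1$ and $\arg(1/\phi)\in[0,\pi/2)$. Adding the two arguments defines a continuous branch of $\arg F$.

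We have $|F|<|a|$ for small $\tau$, and $|F|\ge|a|$ at $\tau=|a|$. At $\varphi=0$ we have $\arg F<\pi/2$. At $\varphi=\pi/2$,
$$\arg F=\frac\pi2+\arctan\frac1{1+\sqrt{2\tau/\ell}}+\arctan\frac{\tau(1-\delta)}{\delta+\tau^2}.$$
If $\tau<\ell/(8t^2)$, the first fraction exceeds $t$. Otherwise, (26) and $\tau\le2\gamma t$ force $2\delta<\gamma\le1$ and $\tau>4\delta t$. In that case
$$t(\delta+\tau^2)<\tau/4+2\tau/9<\tau(1-\delta),$$
so the second fraction exceeds $t$. In both cases $\arg F>\arg(-a)$.

The Poincaré–Miranda theorem [20] states that two continuous functions on a rectangle have a common zero if one has opposite weak signs on the left and right sides and the other on the top and bottom. Apply it to $|F|-|a|$ and $\arg F-\arg(-a)$ in the variables $(\tau,\varphi)$. The zero has $\varphi<\pi/2$, because the last inequality is strict. ∎

*2) A common construction.* For quadratics with Hessians $\mathcal H_i$, the recursions (2)–(3) do not involve the linear terms of the $f_i$. Take any solution of the recursions with $\sum_i(y_i^0-\mathcal H_ix_i^0)=0$, where $x_i^0$ and $y_i^0$ are the rows of $X^0$ and $Y^0$. Give $f_i$ the linear coefficient $y_i^0-\mathcal H_ix_i^0$. Then $Y^0=\nabla F(X^0)$ and $x^*=0$, so the solution is a run of C-GT.

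The sum above is conserved in time. It therefore vanishes for every *geometric* solution, meaning one proportional to $(1+\lambda)^k$ with $\lambda\ne0$. Complex solutions are allowed, since we may identify $\mathbb C$ with $\mathbb R^2$.

*3) Proof of Proposition 2.* Use equal step-sizes and $\mathcal C(u)=\zeta u$ with $\zeta\in\mathbb C$. Put $\zeta_r=\zeta/r$. Suppose that an eigenvector of $A$ with eigenvalue $a$ is supported on agents with Hessian $hI$. Along a geometric solution, (2) gives $\hat Z=\frac{\zeta\lambda+\zeta_r}{\lambda+\zeta_r}Z$. Hence we obtain a divergent run from every root with $|1+\lambda|>1$ of
$$\chi(\lambda)^2+\eta h\lambda(\lambda+\zeta_r)^2,\qquad \chi(\lambda)=\lambda^2+(\zeta_r+a\zeta)\lambda+a\zeta_r.\tag{27}$$

(a) Take $W=J_2$, $a=\gamma$, $h=\mu$, $r=1$ and $\zeta=1+\sqrt{1-\delta}$. Then
$$\chi(-2)=2(2-\zeta)-\gamma\zeta\le2\delta-\gamma<0,$$
so $\chi$ has a root $\lambda_0<-2$. The quartic (27) is negative at $\lambda_0$, and so it has a root below $\lambda_0$.

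(b) Take $\zeta=\sqrt{C-1}\,(\sqrt\delta+\mathrm i\sqrt{1-\delta})$ and $r=\sqrt{(C-1)/\delta}$. Then $|\zeta-1|^2\le C$ and $|\zeta_r-1|^2=1-\delta$. Let $W=\frac12(I_2\otimes P_4)+\frac12J_8$, for which $\rho_w=\frac12$. Give the first four agents the Hessian $hI$ and the others $LI$. The eigenvalue $a=\gamma(1+\mathrm i/2)$ has an eigenvector supported on the first four agents.

If $\delta\ge1/25$, then $|\zeta_r+a\zeta|>4$, and $\chi$ has a root of modulus above $2$. If $\delta<1/25$, then
$$\operatorname{Re}(\zeta_r+a\zeta)=\delta+\gamma\sqrt{C-1}\,\big(\sqrt\delta-\tfrac12\sqrt{1-\delta}\big)<0,$$
and $\chi$ has a root with positive real part. In both cases that root satisfies $|1+\lambda|>1$. By continuity, (27) has such a root for small $h>0$. ∎

*4) Proof of Proposition 3.* Use the identity compressor and scalar Hessians, collected in a diagonal matrix $\mathcal H$. Geometric solutions $(X^k,Y^k)=(1+\lambda)^k(x,y)$ are given by
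$$(\lambda+A)x=-Dy,\qquad (\lambda+A)y=\lambda\mathcal Hx.\tag{28}$$

(a) Take $W=(1-s)I+sJ_2$, $D=\operatorname{diag}(\hat\eta,\epsilon)$ and $\mathcal H=\operatorname{diag}(\epsilon,L)$. The off-diagonal entries of $(\lambda+A)^{-1}$ equal $\nu/(2\lambda(\lambda+\nu))$. At $\epsilon=0$, (28) therefore has a nonzero solution whenever
$$\lambda(\lambda+\nu)^2+\hat\eta L\nu^2/4=0 .$$
By the Routh–Hurwitz criterion, this cubic has a root with positive real part when $\hat\eta L>8\nu$. The unstable eigenvalue of the iteration persists for small $\epsilon>0$. Its eigenvector has $x\ne0$, because $D$ is then invertible.

(b) Take $n=\lceil1/M\rceil+1$, $W=J_n$ and $\mathcal H=\mu I$. Let $\eta_1=\hat\eta$ and $\eta_i=M\hat\eta$ for $i>1$, so that $M\hat\eta\le\bar\eta\le2M\hat\eta$. Consider the symmetric matrix $B_t=(A-tI)^2-t\mu D$.

At $t=\bar\eta\mu$ we have $\mathbf 1^\top B_t\mathbf 1=0$. At $t=2\bar\eta\mu\le\gamma/2$ we have $B_t\succeq0$, because
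$$t\mu\,y^\top Dy\le2t\mu\big(\bar\eta\|y_\parallel\|^2+\hat\eta\|y_\perp\|^2\big)\le t^2\|y_\parallel\|^2+(\gamma-t)^2\|y_\perp\|^2 .$$
So $B_ty=0$ for some $y\ne0$ and some $t\in[\bar\eta\mu,2\bar\eta\mu]$. Then $\lambda=-t$ and $x=-(A-tI)y/(t\mu)\ne0$ solve (28). For this run, $1-R\le2t\le8M\hat\eta\mu$. ∎

*5) Proof of Proposition 4.* Label four agents by $(\varsigma,\varsigma')\in\{\pm1\}^2$ and take $W=J_2\otimes((1-s)I+sJ_2)$. The vectors $\varsigma$, $\mathbf 1$ and $\varsigma'$ are eigenvectors of $A$, with eigenvalues $\gamma$, $0$ and $\nu$. On $\mathbb R\times\mathbb C\times\mathbb C$ define, up to linear terms,
$$\eta f_{\varsigma,\varsigma'}(\xi)=\frac\ell6\xi_1^2+\frac m2\big(|\xi_2|^2+|\xi_3|^2\big)+\frac\nu2|\xi_2+\varsigma'Q\xi_3|^2 .$$
The Hessian has eigenvalues $\ell/3$, $m$ and $m+\nu(1+Q^2)$. They lie in $[m,\ell]$, since $m\le\nu/Q^2\le\nu Q^2\le\ell/3$.

Let $\lambda=\mathrm i\nu/Q$, $z=1+\lambda$ and $\varrho=|z|>1$. We first construct a growing solution of (5), and then a compressor that produces it. For each $u\in\{x,y,e,b\}$, agent $(\varsigma,\varsigma')$ holds at time $k\ge-1$ the vector
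$$\big(\varsigma(-\varrho)^ku_1,\ z^ku_2,\ \varsigma'z^ku_3\big).$$

*First coordinate.* Put $\Lambda=1+\varrho$ and $\beta=1-\gamma/\Lambda\in[\frac12,1]$. The increments have coefficients $d_x=-\Lambda x_1$ and $d_y=-\Lambda y_1$. In these terms (5) reads
$$\gamma e_1=\beta d_x-d_y/\Lambda,\qquad \gamma b_1=\beta d_y-\ell d_x/3 .$$
Choose
$$d_x=\frac{\gamma\nu}{100\delta},\qquad d_y=\frac{\ell d_x/3}{\beta-\gamma/(16\delta)} .$$
The last denominator lies in $[\frac38,1]$. The hypotheses then give
$$b_1=\frac{d_y}{16\delta},\qquad \frac{100\delta\nu}Q\le d_y<2d_x,\qquad |e_1|\le\frac{d_x}\gamma,\qquad 0<e_1+d_x\le\frac\nu{50\delta}.$$

*Second and third coordinates.* Put $\epsilon=(\lambda+m)/\nu$. Then $|\epsilon|^2\le2/Q^2$ and $1\le|1+\epsilon|^2\le5$. Substitution shows that (5) holds for
$$x_2=-\frac Q{1+\epsilon},\qquad y_2=-\lambda x_2,\qquad e_2=\frac{\lambda x_2}{16\delta},\qquad b_2=0,$$
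$$x_3=1,\qquad y_3=-(\lambda+\nu),\qquad e_3=0,\qquad b_3=-\lambda\Gamma,$$
where
$$\Gamma=2+\epsilon-\mathrm iQ+\frac{Q^2\epsilon}{1+\epsilon}=2+\epsilon+\frac{Q^2m}\nu-\frac{Q^2\epsilon^2}{1+\epsilon}.$$
The first expression gives $\operatorname{Re}\Gamma>0$, and the second gives $|\Gamma|\le7$. Thus
$$\nu/\sqrt5\le|\lambda x_2|\le\nu,\qquad |b_3|\le7\nu/Q,\qquad |\lambda y_3|\le\sqrt2\,\nu^2/Q .$$

*The errors are admissible.* We use $\frac1{16}-\frac3{256}>\frac1{20}$ and $\nu\le\gamma\le2\delta$. For each agent $i$,
$$\varrho^{-2k}\big(\langle e_i^k,\Delta x_i^k\rangle-3\delta\|e_i^k\|^2\big)\ge\frac{\nu^2}{100\delta}-\frac{5\delta d_x^2}{\gamma^2}>0,$$
$$\varrho^{-2k}\big(\langle b_i^k,\Delta y_i^k\rangle-3\delta\|b_i^k\|^2\big)\ge\frac{d_y^2}{20\delta}-\frac{167\delta\nu^2}{Q^2}>0 .$$
Since $\varrho^2\le1+2\delta\le(1-\delta)(1+6\delta)$, it follows that
$$\|e_i^{k+1}\|^2\le(1-\delta)\|e_i^k+\Delta x_i^k\|^2,\qquad \|b_i^{k+1}\|^2\le(1-\delta)\|b_i^k+\Delta y_i^k\|^2.\tag{29}$$

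*The compressor.* For $r=1$ we have $H^{k+1}=\hat Z^k$. So the compressor inputs at time $k+1$ are $e_i^k+\Delta x_i^k$ and $(b_i^k+\Delta y_i^k)/\eta$. Choose $H_x^0$ and $H_y^0$ so that this also holds at time $0$. These inputs are all distinct, for three reasons.

- For the decision variable, the first coordinate is smaller in modulus than the second, since $\nu/(50\delta)<\nu/(16\sqrt5\,\delta)$. For the tracker it is larger, since $b_1+d_y\ge6\nu/Q>|\lambda y_2|$.
- For either variable, the norm of the input is the same for all agents and increases strictly with $k$.
- The coefficients $e_1+d_x$, $b_1+d_y$, $\lambda x_3$ and $b_3+\lambda y_3=-\lambda(\Gamma+\lambda+\nu)$ are nonzero. So the signs identify the agent.

At each of these inputs, define $\mathcal C$ as the input minus the prescribed error, $e_i^{k+1}$ or $b_i^{k+1}/\eta$. Let $\mathcal C$ be the identity elsewhere. By (29), $\mathcal C$ is contractive. With the linear terms chosen as in part 2, C-GT follows the constructed solution by induction. This solution grows like $\varrho^k$. ∎

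### F. Proof of Theorem 3

Theorems 1 and 2 give the upper bounds. For the lower bounds, fix $(\gamma,\hat\eta)$ for which the worst complexity on the class is finite. Then no instance in the class diverges, and Proposition 2(a) gives $\gamma\le2\delta$.

*1) Class I.* If $C<2$, then $\gamma\omega\le2\sqrt3$. If $C\ge2$, Proposition 2(b) gives $\gamma\omega\le125\sqrt3$. Apply Proposition 1 with the identity compressor ($q=p$) and $n=\lfloor2/\sqrt s\rfloor$. That instance belongs to the class, so $\hat\eta L\le1500\gamma s^{3/2}$. In particular $\hat\eta\mu\le\gamma/4$. By Proposition 3(b), the complexity is at least
$$\frac1{8M\hat\eta\mu}=\Omega\Big(\frac{\omega\kappa}{Ms^{3/2}}\Big).$$

*2) Class II.* Proposition 3(a) gives $\hat\eta L\le8\gamma s\le16\delta s$. Again $\hat\eta\mu\le\gamma/4$. By Proposition 3(b), the complexity is at least $\kappa/(128M\delta s)$.

*3) Class III.* Let $T$ be twice the worst complexity, so that every geometric run has $|1+\lambda|\le1-1/T$. Put $\ell=\eta L$ and $m=\eta\mu$. Consider $W=(1-s)I+sJ_2$ with the identity compressor and identical scalar Hessians.

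The mean has multiplier $1-\ell$ for the Hessian $L$, and $1-m$ for the Hessian $\mu$. Hence $\ell\le2$ and $m\ge1/T$. For the Hessian $L$, the disagreement satisfies $\lambda^2+(2\nu+\ell)\lambda+\nu^2=0$. This equation has a root in $[-2\nu^2/\ell,0)$. Consequently
$$\frac\kappa T\le\ell\le2,\qquad T\ge\frac\ell{2\nu^2},\qquad \frac{\sqrt{\kappa/2}}T\le\nu\le2\delta s.\tag{30}$$
This gives $T=\Omega(\kappa+\sqrt\kappa/(\delta s))$.

Let $Q$ be as in Proposition 4. If $Q<1$, then $\ell<3\nu$ or $\nu<m$. In either case (30) gives $T\ge\kappa/(6\delta s)$, which implies the claimed bound. If $Q\ge1$, Proposition 4 forces $Q\ell\gamma<3\cdot10^4\delta^2$. On the other hand, (30) gives
$$(Q\ell\gamma s)^2=\min\{\kappa\ell\nu^3,\ \ell^3\nu/3\}\ge\frac{\kappa^{7/2}}{5T^4}.$$
Therefore $T=\Omega(\kappa^{7/8}/(\delta\sqrt s))$. ∎
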